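# The Regret of Bandit Phase Retrieval for Every Signal Strength and Every Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit phase retrieval an action $a$ in the $d$-dimensional unit ball earns a noisy reward with mean $\langle a,\theta_\star\rangle^2$. Lattimore and Hao placed the minimax regret over $n$ rounds between $d\sqrt n$ and $d\sqrt{n\log n\log d}$, using an algorithm with up to $d$ adaptive iterations. We determine the minimax regret when $\|\theta_\star\|=r$ and the learner must act in $B$ batches. For $d$ above a universal constant and all $n$, $r$ and $B$, it is of order
$$\min\Big\{nr^2,\ d\sqrt n+\frac{Bd^2}{r^2}\Big(\big(1+nr^4/d\big)^{1/B}-1\Big)\Big\}.$$
The constants in this formula are sharp: it is correct to a factor $1+o(1)$ as $d,B\to\infty$, uniformly in $n$ and $r$. For fixed $B\ge2$ and long horizons, the worst case over $r$ is of order $d^{1+1/(2B-2)}\sqrt n$. To match unrestricted policies up to a constant, $\Theta(\log d)$ batches are necessary and sufficient. With no limit on batches, a single policy attains the sharp constant at all radii simultaneously.

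## 1 Introduction

Bandit phase retrieval rewards adaptivity. An action that is already correlated with the parameter makes later measurements more informative, so knowledge compounds. Lattimore and Hao [2021] used this effect to obtain regret $O(d\sqrt{n\log n\log d})$, and showed that non-adaptive exploration loses about a factor $\sqrt d$ in simple regret. Their results leave open how much adaptivity is needed, and exactly how the regret depends on the signal strength. We answer both questions with one formula.

**Problem setting.** The unknown parameter is $\theta_\star=r\vartheta$, where $\vartheta\in\mathbb R^d$ is a unit vector and $r\in(0,1]$ is known. In each round $t\le n$ the learner plays $A_t$ with $\|A_t\|\le1$ and earns
$$X_t=\langle A_t,\theta_\star\rangle^2+\eta_t,$$
with independent standard Gaussian noise $\eta_t$. The regret of a policy $\pi$ is $\mathfrak R_n(\pi,\theta_\star)=nr^2-\mathbb E\sum_{t\le n}\langle A_t,\theta_\star\rangle^2$.

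A *$B$-batch policy* splits the rounds into $B$ consecutive batches, which may be empty. At the start of a batch it chooses the length of the batch and all its actions, using earlier rewards and internal randomness. Define
$$\mathfrak R_{n,B}(r)=\inf_{B\text{-batch }\pi}\ \sup_{\|\theta_\star\|=r}\mathfrak R_n(\pi,\theta_\star),\qquad \mathfrak R^\star_{n,B}=\sup_{r\in(0,1]}\mathfrak R_{n,B}(r).$$
Taking $B\ge n$, or $B=\infty$, imposes no restriction, and $\mathfrak R^\star_{n,\infty}$ is the quantity studied by Lattimore and Hao. The minimax simple regrets $\mathfrak r_{n,B}(r)$ and $\mathfrak r^\star_{n,B}$ are defined in the same way from $r^2-\mathbb E\langle\widehat A,\theta_\star\rangle^2$, where the action $\widehat A$ is recommended after the last batch.

**Contributions.** Let
$$L_B(y)=B\big((1+y)^{1/B}-1\big),\qquad L_\infty(y)=\log(1+y).$$
We write $\mathrm{const}$ for a positive universal constant whose value may change, and $\asymp$ for equality up to such constants. The number $d_0$ is also universal.

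**Theorem 1.** *For all $d\ge d_0$, $n\ge1$, $r\in(0,1]$ and $1\le B\le\infty$,*
$$\mathfrak R_{n,B}(r)\asymp\min\Big\{nr^2,\ d\sqrt n+\frac{d^2}{r^2}L_B\Big(\frac{nr^4}{d}\Big)\Big\}.$$
*The ratio of the two sides tends to $1$ as $\min(d,B)\to\infty$, uniformly in $n$ and $r$.*

**Theorem 2.** *For all $d\ge d_0$, $n\ge1$ and $2\le B\le\infty$,*
$$\mathfrak R^\star_{n,B}\asymp\min\big\{n,\ d\sqrt{nL_{B-1}(d)}\big\},$$
*and the ratio tends to $1$ as $\min(d,B)\to\infty$, uniformly in $n$. Moreover, $\mathfrak r^\star_{n,B}\asymp\min\{1,d\sqrt{L_B(d)/n}\}$ for all $1\le B\le\infty$.*

For $n\ge d^3$, two, three and four batches therefore give regret of order $d^{3/2}\sqrt n$, $d^{5/4}\sqrt n$ and $d^{7/6}\sqrt n$. With $B=\lceil\alpha\log d\rceil$ batches, for fixed $\alpha>0$,
$$\mathfrak R^\star_{n,B}=(1+o(1))\sqrt{\alpha(e^{1/\alpha}-1)}\;d\sqrt{n\log d}.$$
This improves the main theorem of Lattimore and Hao by a factor of order $\sqrt{\log n}$, with exponentially fewer adaptive steps.

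Theorems 1 and 2 follow from the next two bounds. Throughout, $T=nr^4/d^2$ and $b=(1+dT)^{1/B}$.

**Theorem 3.** *For all $d\ge2$ and all $n,r,B$,*
$$\mathfrak R_{n,B}(r)\le\frac{d^2}{r^2}\Big(\sqrt T+L_B(dT)+\mathrm{const}\,(b+T^{4/9})\Big).$$

**Theorem 4.** *For every $\varepsilon>0$ there is a $\xi\in(0,1)$ such that, for all $d$ large enough in terms of $\varepsilon$ and all $n,r,B$,*
$$\mathfrak R_{n,B}(r)\ge(1-\varepsilon)\frac{d^2}{r^2}\min\big\{T,\ \sqrt T+L_B(\xi dT)\big\}.$$

The upper bound uses batch lengths fixed in advance, while the lower bound allows them to depend on the data. Together they also show that when $d\to\infty$ and $nr^4/d^4\to\infty$, three batches already achieve the unrestricted optimum $(1+o(1))d\sqrt n$.

Finally, if batches are unlimited then knowing $r$ does not affect even the leading constant.

**Theorem 5.** *For every $\varepsilon>0$, all $d$ large enough in terms of $\varepsilon$ and all $n$, there is one policy $\pi$ with $\mathfrak R_n(\pi,\theta_\star)\le(1+\varepsilon)\,\mathfrak R_{n,\infty}(\|\theta_\star\|)$ whenever $0<\|\theta_\star\|\le1$.*

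**Notation.** We give each round *duration* $h=r^4/d^2$, so that the game has duration $T$. Playing $a$ once has *cost* $h(1-\langle a,\vartheta\rangle^2)\in[0,h]$. The regret is $d^2/r^2$ times the expected total cost.

For $w\ne0$, $\sin^2w$ and $\tan^2w$ refer to the angle between $w$ and $\vartheta$. The orthogonal projection onto a subspace $V$ is $P_V$, and matrices carry the operator norm. All proofs take $B$ finite; the case $B=\infty$ follows by letting $B\to\infty$.

## 2 Related work

**Bandit phase retrieval and ridge bandits.** The closest work is Lattimore and Hao [2021]. We keep their plan of a warm start followed by explore-then-commit, and their actions $(u\pm v)/\sqrt2$.

Huang et al. [2021] concurrently obtained $\tilde O(d\sqrt n)$ regret from the noisy power method [Hardt and Price, 2014], with logarithmically many iterations. Rajaraman et al. [2024] split the regret for general link functions into a burn-in cost and a learning cost. Rajaraman and Han [2026a] showed that stochastic gradient descent handles both phases. For the quadratic link these results are tight up to logarithmic factors. They do not give leading constants or a trade-off with the number of batches. Our warm start belongs to the same family of methods, being a batched form of the iteration of Oja [1982].

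| | Batches | Regret |
|---|---|---|
| Lattimore and Hao [2021] | unrestricted | $O(d\sqrt{n\log n\log d})$ and $\Omega(d\sqrt n)$ |
| Huang et al. [2021] | logarithmic | $\tilde O(d\sqrt n)$ |
| This paper | any $B\ge2$ | $\Theta\big(d\sqrt{nL_{B-1}(d)}\big)$ |
| This paper | $B\to\infty$ | $(1+o(1))\,d\sqrt{nL_{B-1}(d)}$ |

*Table 1: Worst case over $r$, for large $d$ and long horizons.*

**Limited adaptivity.** Batched regret has been studied for finitely many arms [Perchet et al., 2016; Gao et al., 2019] and for linear bandits [Ruan et al., 2021]. There the batch requirement grows with the horizon, whereas here it is governed by the dimension. Simchowitz et al. [2018] and Kacham and Woodruff [2023] bound the number of adaptive steps needed to find a planted direction, by limiting how fast the overlap with it can grow. Their models have a fixed noise matrix and different queries, but our lower bound shares this theme.

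**Other models.** For linear rewards on the sphere and on ellipsoids, separating exploration from exploitation gives $O(d\sqrt n)$ regret [Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025]. The latter paper first estimates the norm of the parameter, as we do for Theorem 5. The adversarial quadratic problem [Kotłowski and Neu, 2019; Blanchard et al., 2026] has no additive noise, and its rates are not comparable with ours.

**Lower bound techniques.** Our integration by parts is in the spirit of the van Trees inequality [Gill and Levit, 1995]. Fisher information also drives the lower bounds for convex bandits of Rajaraman and Han [2026b]. Revealing a little side information to simplify a posterior is known as pinning [Montanari, 2008]. What we add is a potential that accounts for the revealed directions without losing a constant factor.

## 3 A heuristic for the formula

This section is motivation and is not used in the proofs.

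Suppose the learner holds a unit vector $u$ with $\langle u,\vartheta\rangle^2=x^2$. Measure its progress by $\gamma=x^2/(1-x^2)$, which starts near $1/d$. Playing $\sqrt{1-s}\,u\pm\sqrt s\,v$ over directions $v\perp u$ for duration $z$ adds about $4s(1-s)x^2z$ to $\gamma$. It costs about $z(1-x^2+sx^2)$.

While $x$ is small, the best choice is $s=1/2$, and a batch multiplies $\gamma$ by $1+z$ at cost $z$. When $x$ is near one, a small $s$ buys $\gamma$ at price $1/4$ per unit. Committing to $u$ costs about $T/\gamma$. The total is roughly
$$\sum_{k<B}z_k+\frac T\gamma+\frac\gamma4,\qquad\text{where }\prod_{k<B}(1+z_k)\approx d\gamma.$$
Balancing the first two terms gives $L_B(dT)$, and balancing the last two gives $\sqrt T$.

A lower bound based on total Fisher information misses both constants. That total includes a large amount of information about the single number $\langle u,\vartheta\rangle$, which is of little use to the learner. In Section 7 we give such numbers away and count only the information in the remaining directions.

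## 4 Explore-then-commit from a warm start

With Theorem 5 in mind, we prove the upper bounds for $\theta_\star=\sqrt\mu\,r\vartheta$ with an arbitrary unknown $\mu\ge1$. Duration and cost are still defined using $r$. A schedule longer than $n$ rounds is cut off, which can only lower its cost.

**Lemma 6.** *Let $u$ be a unit vector, $s\in(0,1/2]$ and $z>0$. There is a batch $\mathrm{Probe}(u,s,z)$, of duration at most $z+2/d$ and cost at most $1+z(s+\sin^2u)$, that returns*
$$G=\mu\langle u,\vartheta\rangle\vartheta+\frac{W}{\sqrt{4s(1-s)zd}},$$
*where $W\sim\mathcal N(0,I_d)$ is independent of the past.*

*Proof.* Extend $u$ to an orthonormal basis $u,v_2,\dots,v_d$ and put $q=\lceil zd/(2r^4)\rceil$. Play $u$ for $2q$ rounds, and each action $\sqrt{1-s}\,u\pm\sqrt s\,v_i$ for $q$ rounds. The duration is $2qdh\le z+2/d$.

The $u$-coordinate of $G$ is the average reward of $u$ divided by $r^2$. The $v_i$-coordinate is the difference of the two corresponding averages divided by $4r^2\sqrt{s(1-s)}$. These are independent Gaussians with the stated means and with variances at most $1/(4s(1-s)zd)$. The learner adds independent noise to make the variances exact.

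Over each pair of actions, $\langle a,\vartheta\rangle^2$ averages at least $(1-s)\langle u,\vartheta\rangle^2$. So the cost per unit duration is at most $\min(1,s+\sin^2u)$. ∎

Call a random unit vector $u$ *$\tau$-warm* if there is an event $\mathcal E$, determined by the past, with
$$\mathbb P(\mathcal E^c)\le\mathrm{const}\,\frac\tau T,\qquad\mathbb E[\mathbf 1_{\mathcal E}\tan^2u]\le\mathrm{const}\,\frac{\tau^2}T.$$

**Theorem 7.** *Given a $\tau$-warm vector with $\tau\ge1$, the game can be finished in two batches at expected cost at most $\sqrt T+\mathrm{const}\,\tau$.*

*Proof.* Run $\mathrm{Probe}(u,s,z)$ and then play $G/\|G\|$ until the end. The distance from $\mu\langle u,\vartheta\rangle\vartheta$ to the line spanned by $G$ is at most the norm of the noise. Hence, given the past, the mean of $\sin^2G$ is at most $(1+\tan^2u)/(4s(1-s)z)$. The conditional expected cost is therefore at most
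$$1+z(s+\sin^2u)+\frac{T(1+\tan^2u)}{4s(1-s)z}.\tag{1}$$
The cost never exceeds $T$, so $\mathcal E^c$ contributes at most $\mathrm{const}\,\tau$.

Put $\nu=\tau/\sqrt T$. If $\nu\le1/2$, take $s=\nu$ and $z=\sqrt T/(2\nu)$. The expectation of (1) on $\mathcal E$ is at most
$$1+\frac{\sqrt T}2+\mathrm{const}\,\tau+\frac{\sqrt T}2\cdot\frac{1+\mathrm{const}\,\nu^2}{1-\nu}\le\sqrt T+\mathrm{const}\,\tau.$$
If $\nu>1/2$, take $s=1/2$ and $z=\tau$. Then $T<4\tau^2$, and each term of (1) contributes at most $\mathrm{const}\,\tau$. ∎

## 5 Finding a warm start

**Theorem 8.** *Let $B\ge3$ and $T\ge108^3$. For some $\tau$ with $1\le\tau\le\mathrm{const}\,(b+T^{4/9})$, a $\tau$-warm vector can be found in at most $B-2$ batches of total duration at most $L_B(dT)+\mathrm{const}\,\tau$.*

No batch can be wasted, because for fixed $B$ that would change the exponent of $d$. A random initial vector is too often nearly orthogonal to $\vartheta$, so the first batch uses a spectral method on a random subspace.

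> **Spectral$(k,z)$.** Draw a uniformly random $k$-dimensional subspace $U$ with orthonormal basis $f_1,\dots,f_k$. Let $q=\lceil zd^2/(k^2r^4)\rceil$. Play each $f_i$, and each $(f_i\pm f_j)/\sqrt2$ with $i<j$, for $q$ rounds. Let $M_{ii}$ be the average reward of $f_i$ divided by $r^2$. Let $M_{ij}=M_{ji}$ be the difference of the averages for $(f_i\pm f_j)/\sqrt2$ divided by $2r^2$. Return a unit top eigenvector $u\in U$ of $M$.

> **Amplify$(w_0;z_1,\dots,z_m)$.** For $j=1,\dots,m$, let $G_j=\mathrm{Probe}\big(w_{j-1}/\|w_{j-1}\|,\ \tfrac12,\ (1+\tfrac1d)z_j\big)$ and set $w_j=w_{j-1}+z_j\|w_{j-1}\|G_j$. Return $w_m/\|w_m\|$.

**Lemma 9.** *Spectral$(k,z)$ is one batch of duration at most $z+1$.*

*(a) If $k=d$, then $\mathbb E\sin^2u\le\mathrm{const}\,d/z$.*

*(b) There is a universal $C_0$ such that if $\tau\ge1$, $k=\min(d,\lceil\tau\rceil)$ and $z=C_0\tau$, then $\langle u,\vartheta\rangle^2\ge k/(4d)$ with probability at least $1-5e^{-\tau/11}$.*

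*Proof.* The duration is $k^2qh\le z+1$. With $\varphi=P_U\vartheta$ we have $M=\mu\varphi\varphi^\top+\Xi$. The entries of $\Xi$ on and above the diagonal are independent centred Gaussians with variance at most $k^2/(zd^2)$.

Let $\bar\varphi=\varphi/\|\varphi\|$, and let $\phi$ be the angle between $u$ and $\varphi$. Since $u^\top Mu\ge\bar\varphi^\top M\bar\varphi$,
$$\|\varphi\|^2\sin^2\phi\le\operatorname{tr}\big(\Xi(uu^\top-\bar\varphi\bar\varphi^\top)\big)\le2\|\Xi\|\sin\phi.$$
Thus $\sin\phi\le2\|\Xi\|/\|\varphi\|^2$. Part (a) follows by integrating the tail bound of Lemma 14(a).

For (b), note that $k\le2\tau$. If $C_0$ is large enough, Lemma 14(a) gives $\|\Xi\|\le k/(8d)$ except with probability $4e^{-\tau}$. By Lemma 14(b), $\|\varphi\|^2\ge k/(2d)$ except with probability $e^{-\tau/11}$; when $k=d$ this holds surely. On both events $\sin\phi\le1/2$, so $\langle u,\vartheta\rangle^2=\|\varphi\|^2\cos^2\phi\ge k/(4d)$. ∎

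**Lemma 10.** *Let $36\le k\le d$, and let $w_0$ be a fixed unit vector with $\langle w_0,\vartheta\rangle^2\ge k/(4d)$. Put $\Pi_j=\prod_{i\le j}(1+z_i)$ and suppose $\Pi_{m-1}\le d/k$. Then there is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le\frac{\mathrm{const}}{k^2},\qquad\mathbb E[\mathbf 1_{\mathcal E}\tan^2w_m]\le\frac{48d}{k\,\Pi_{m-1}z_m}.$$

*Proof.* **Step 1: The recursion.** Write $\bar w_j=w_j/\prod_{i\le j}(1+\mu z_i)=y_j\vartheta+v_j$ with $v_j\perp\vartheta$. By Lemma 6,
$$y_j=y_{j-1}+\sigma_j\|\bar w_{j-1}\|g_j,\qquad v_j=\frac{v_{j-1}}{1+\mu z_j}+\sigma_j\|\bar w_{j-1}\|W_j.$$
Here $g_j$ and $W_j$ are fresh standard Gaussians in $\mathbb R$ and $\vartheta^\perp$, and
$$\sigma_j^2=\frac{z_j}{(d+1)(1+\mu z_j)^2}\le\frac{z_j}{(d+1)(1+z_j)^2}.$$

**Step 2: Fourth moments.** Let $\mathsf N(\zeta)=(\mathbb E\|\zeta\|^4)^{1/2}$. For fixed $\zeta\in\mathbb R^p$ and $\sigma\in\mathbb R$, and a standard Gaussian $W\in\mathbb R^p$,
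$$\mathbb E\|\zeta+\sigma W\|^4=(\|\zeta\|^2+p\sigma^2)^2+4\sigma^2\|\zeta\|^2+2p\sigma^4\le\big(\|\zeta\|^2+(p+2)\sigma^2\big)^2.$$
For random $(\zeta,\sigma)$ independent of $W$, Minkowski's inequality then gives
$$\mathsf N(\zeta+\sigma W)\le\mathsf N(\zeta)+(p+2)\mathsf N(\sigma).\tag2$$

**Step 3: Induction.** Put $a_j=\mathsf N(v_j)$ and $\Delta_j=\mathsf N(y_j-y_0)$. We claim that for $0\le j\le m$,
$$a_j\le\frac1{\Pi_j}+4y_0^2,\qquad\Delta_j\le\frac{36y_0^2}k\Big(1-\frac1{\Pi_j}\Big).$$
Both hold at $j=0$. Suppose they hold at $j-1$. Then $\Delta_{j-1}\le y_0^2$, so
$$\mathsf N(\bar w_{j-1})\le a_{j-1}+2y_0^2+2\Delta_{j-1}\le a_{j-1}+4y_0^2\le\frac{12dy_0^2}{k\Pi_{j-1}}.$$
The last step uses $1\le4dy_0^2/k$ and $\Pi_{j-1}\le d/k$. Applying (2) with $p=d-1$ gives
$$a_j\le\frac{a_{j-1}+z_j(a_{j-1}+4y_0^2)}{(1+z_j)^2}\le\frac1{\Pi_j}+4y_0^2\,\frac{1+2z_j}{(1+z_j)^2}.\tag3$$
Applying it with $p=1$ gives
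$$\Delta_j-\Delta_{j-1}\le3\sigma_j^2\,\mathsf N(\bar w_{j-1})\le\frac{36y_0^2}k\Big(\frac1{\Pi_{j-1}}-\frac1{\Pi_j}\Big).$$
This proves the claim.

**Step 4: Conclusion.** Let $\mathcal E=\{|y_m-y_0|\le|y_0|/2\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le16(36/k)^2$. On $\mathcal E$ we have $\tan^2w_m\le4\|v_m\|^2/y_0^2$. By (3), the mean of this bound is at most
$$\frac{16d}{k\Pi_m}+\frac{32}{z_m}\le\frac{48d}{k\Pi_{m-1}z_m}.\qquad∎$$

*Proof of Theorem 8.* **Case 1: $B=3$ or $T\ge d^3$.** Take $\tau=(1+dT)^{1/3}$. This equals $b$ if $B=3$, and is at most $2T^{4/9}$ if $T\ge d^3$. Run the single batch of Lemma 9(b), and let $\mathcal E$ be the event described there. Then $\mathbb P(\mathcal E^c)\le\mathrm{const}/\tau^2\le\mathrm{const}\,\tau/T$.

On $\mathcal E$ we have $\tan^2u\le4d/\tau$ if $k<d$, and $\tan^2u\le4\sin^2u$ if $k=d$. Using Lemma 9(a) in the second case,
$$\mathbb E[\mathbf 1_{\mathcal E}\tan^2u]\le\mathrm{const}\,d/\tau\le\mathrm{const}\,\tau^2/T.$$

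**Case 2: $B\ge4$ and $T<d^3$.** Here $b\le2d$, so $\tau=(b+T^{1/3})/3$ lies in $[36,d]$. Let $k=\lceil\tau\rceil$ and obtain $w_0$ from Lemma 9(b). Run Amplify with $m=1+\min(B-4,d)$, with $z_m=\tau$, and with $z_1=\dots=z_{m-1}$ chosen so that
$$\Pi_{m-1}=\min(b^{B-4},\,d/k).$$
Steps with $z_j=0$ are omitted. In total this uses at most $B-2$ batches.

We have $d\le b^B/T$, $b\le3\tau$ and $T\le27\tau^3$. By Lemmas 9 and 10, the failure probability is at most $\mathrm{const}/\tau^2\le\mathrm{const}\,\tau/T$. On the success event $\mathcal E$,
$$\mathbb E[\mathbf 1_{\mathcal E}\tan^2w_m]\le\frac{48}\tau\max\Big(1,\frac{d}{kb^{B-4}}\Big)\le\frac{48}\tau\max\Big(1,\frac{b^4}{\tau T}\Big)\le\mathrm{const}\,\frac{\tau^2}T.$$

To bound the duration, let $S=\sum_{j<m}z_j$, so that $S\le\Pi_{m-1}\le d$. If $m-1=B-4$, then $z_j\le b-1$ for $j<m$, and $S\le L_B(dT)$. Otherwise $m-1=d$. In that case $l=\log\Pi_{m-1}$ is at most both $\log d$ and $\log(1+dT)$, so
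$$S=d(e^{l/d}-1)\le l+l^2/d\le L_B(dT)+1.$$
The total duration is at most $C_0\tau+1+(1+1/d)(S+\tau)+2m/d\le L_B(dT)+\mathrm{const}\,\tau$. ∎

## 6 Proof of Theorem 3 and Theorem 5

*Proof of Theorem 3.* If $B=1$ or $T<108^3$, the trivial bound $T$ on the cost suffices. If $B=2$, run Spectral$(d,b)$ and commit to its output. By Lemma 9(a) the expected cost is at most $b+1+\mathrm{const}\,dT/b\le\mathrm{const}\,b$. In all other cases, combine Theorems 8 and 7. The resulting bound on the cost holds for every $\mu\ge1$. ∎

*Proof of Theorem 5.* Fix a small $\delta>0$. Let $r=\|\theta_\star\|$, and measure duration and cost with this $r$.

The policy begins by cycling through the standard basis. After $m_j=2^jd\le n$ rounds, for $j=0,1,\dots$, it computes
$$\hat\rho_j=\frac d{m_j}\sum_{t\le m_j}X_t\sim\mathcal N\Big(r^2,\frac{d^2}{m_j}\Big),\qquad\iota_j=d\sqrt{\frac{2\log(2n/m_j)}{m_j}}.$$
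At the first $j$ with $\hat\rho_j\ge\iota_j/\delta$ it sets $\hat r^2=\min(1,\hat\rho_j-\iota_j)$. It then runs the policy of Theorem 3 with radius $\hat r$ and horizon $n$ until the rounds are used up. We take $B$ so large that $L_B(y)\le1+\log(1+y)$ and $(1+y)^{1/B}\le2$ for all $y\le n$.

Let $z=8\delta^{-2}\log(2T+3)$. If $T\le2z$, the cost is at most $2z$. Otherwise some $j_\star$ has $hm_{j_\star}\in[z,2z]$, and this gives $\iota_{j_\star}\le\delta r^2/2$.

The Gaussian tail bound gives $\mathbb P(|\hat\rho_j-r^2|>\iota_j)\le m_j/n$. So, except with probability $4z/T$, we have $|\hat\rho_j-r^2|\le\iota_j$ for all $j\le j_\star$. On this event the policy switches no later than $j_\star$, and
$$\mu=r^2/\hat r^2\in[1,\bar\mu],\qquad\bar\mu=\frac{1+\delta}{1-\delta}.$$
The regret after the switch is $\mu d^2/\hat r^2=\mu^2d^2/r^2$ times the cost measured with $\hat r$, and $n\hat r^4/d^2\le T$. Hence the total expected cost is at most
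$$\min\Big\{T,\ 6z+\bar\mu^2\big(\sqrt T+\log(1+dT)+\mathrm{const}\,(1+T^{4/9})\big)\Big\}.$$
For $T\le1$ use the first term. For $T\ge1$, both $z$ and $1+T^{4/9}$ are $o(\sqrt T+\log d)$ as $d\to\infty$, uniformly in $T$. Choosing $\delta$ small and comparing with Theorem 1, which is proved below, gives the result. ∎

## 7 Lower bounds

From now on $\mu=1$. Let $R=(r^2/d^2)\mathfrak R_{n,B}(r)$ be the minimax cost. Fix $\delta\in(0,1/100]$ and put $\lambda=1+10\delta$. We assume that $d$ is large in terms of $\delta$.

We first reduce the game to a deterministic optimisation problem. Given $\gamma_0>0$, let $Z_\star$ be the infimum of
$$Z=\sum_{k=1}^Bc_k+\frac{\gamma_B-\gamma_0}4$$
over all $c_1,\dots,c_B\ge0$ and $\gamma_0\le\gamma_1\le\dots\le\gamma_B$ such that
$$\sum_{k=1}^Bc_k(1+\gamma_k)=T,\qquad\gamma_k\le\frac{\gamma_0}\delta\prod_{j<k}(1+\lambda c_j)\quad(1\le k\le B).\tag4$$

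**Theorem 11.** *If $\delta^{-5}/d\le\gamma_0<\Gamma\le d^6\gamma_0$, then*
$$R\ge(1-14\delta)\min\{Z_\star,\ (\Gamma-\gamma_0)/4\}.$$

*Proof.* Draw $\vartheta$ uniformly from the unit vectors whose first coordinate is $\sqrt{\gamma_0/(1+\gamma_0)}$. It suffices to bound the Bayesian cost of a deterministic policy.

**Step 1: Hints.** We analyse the game in a filtration that contains more than the learner sees. At each step, the current $\sigma$-field $\mathcal G$ determines the rewards so far, a subspace $V$, and $p=P_V\vartheta$. Initially $V$ is the first coordinate axis. Define
$$x=\|p\|,\qquad\sigma^2=1-x^2,\qquad\gamma=x^2/\sigma^2,\qquad\vartheta=p+\sigma\omega,$$
so that $\omega$ is a unit vector in $V^\perp$. At each step apply the first of the following rules that fits.

1. *Stop* if all $B$ batches have been played, or $\gamma\ge\Gamma$, or $\lceil\delta d\rceil$ hints have been given.
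2. *Give a hint* if $\mathbb E[\omega\omega^\top\mid\mathcal G]$ has an eigenvalue above $\delta^2x^2$. Choose a unit top eigenvector $v$ measurably, reveal $\langle v,\vartheta\rangle$, and add $v$ to $V$.
3. *Play* the next batch and reveal its rewards.

The number of steps is bounded. Since $\gamma$ never decreases, we always have
$$\delta^2x^2\ge\frac1{2\delta^3d}.\tag5$$

Let $\ell(\theta)=-\frac12\sum_t(X_t-r^2\langle A_t,\theta\rangle^2)^2$, summed over the rounds played so far. Given $\mathcal G$, the vector $\omega$ has density proportional to $\exp\ell(p+\sigma\omega)$ on the unit sphere of $V^\perp$. This follows by induction. A batch has $\mathcal G$-measurable actions, so it multiplies the density by its likelihood. A hint conditions on a $\mathcal G$-measurable coordinate, and the uniform measure on a sphere, conditioned on a coordinate, is uniform on the resulting slice.

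Let $J$ be the squared norm of the projection of $\nabla\ell(\vartheta)$ onto the tangent space $V^\perp\cap\omega^\perp$. Our potential is
$$\Psi=\gamma+\frac{\mathbb E[J\mid\mathcal G]}{(1-5\delta)d^2},$$
which starts at $\gamma_0$. Primes will denote values after one more step.

**Step 2: A hint does not raise the expected potential.** Write $\omega=v\sin\phi+\omega'\cos\phi$. Then $\sigma'=\sigma\cos\phi$. The tangent space loses exactly the unit direction $v\cos\phi-\omega'\sin\phi=\partial_\phi\vartheta/\sigma$. Therefore
$$\gamma'-\gamma=\frac{\tan^2\phi}{\sigma^2},\qquad J-J'=\frac{(\partial_\phi\ell)^2}{\sigma^2}.$$
The dimension $D$ of $V^\perp$ satisfies $D-3\ge(1-2\delta)d$. By Lemma 12,
$$\mathbb E[\tan^2\phi\mid\mathcal G]\le\frac4d+\frac{\mathbb E[(\partial_\phi\ell)^2\mid\mathcal G]}{(1-2\delta)^2d^2}.$$
By rule 2 and (5), the left side is at least $1/(2\delta^3d)$. So $4/d$ is at most $\delta$ times the left side and can be absorbed into it. Since $(1-\delta)(1-2\delta)^2\ge1-5\delta$, we obtain $\mathbb E[\Psi'\mid\mathcal G]\le\Psi$.

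**Step 3: A batch pays for the potential it adds.** For an action $A_t$ of the batch, put
$$\alpha_t=\|P_VA_t\|,\qquad\beta_t=\|P_{V^\perp}A_t\|,\qquad\rho_t=\mathbb E[\langle A_t,\vartheta\rangle^2\mid\mathcal G].$$
Rule 2 does not apply, so Minkowski's inequality gives $\rho_t\le x^2(\alpha_t+\delta\sigma\beta_t)^2$. Using $\alpha_t^2+\beta_t^2\le1$ and $2\alpha_t\beta_t\le1$, we get
$$4\beta_t^2\rho_t\le(1+2\delta)^2x^2\min(1,4\beta_t^2)\tag6$$
and
$$1-\rho_t\ge\sigma^2+x^2\beta_t^2-2\delta\sigma x\beta_t-\delta^2\sigma^2\ge(1-2\delta)(\sigma^2+x^2\beta_t^2).\tag7$$

Suppose this is batch $k$ and its duration is $z$. Let $\gamma_k$ be the current value of $\gamma$, and set
$$c_k=z\sigma^2=\frac z{1+\gamma_k},\qquad f_k=hx^2\sum_t\beta_t^2.$$
By (7), the conditional expected cost of the batch is at least $(1-2\delta)(c_k+f_k)$.

The batch leaves $\gamma$ and the tangent space unchanged, and adds $2r^2\sum_t\eta_t\langle A_t,\vartheta\rangle A_t$ to $\nabla\ell(\vartheta)$. The new noise is independent of $\mathcal G$ and $\vartheta$, so
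$$\mathbb E[J'-J\mid\mathcal G]\le4r^4\sum_t\beta_t^2\rho_t.$$
Now use (6), the identity $zx^2=c_k\gamma_k$, and $(1+2\delta)^2/(1-5\delta)\le\lambda$. This yields
$$\mathbb E[\Psi'\mid\mathcal G]\le\Psi+\lambda\min(c_k\gamma_k,\ 4f_k).\tag8$$

**Step 4: Few hints are needed.** Each hint raises $\log(1+\gamma)$ by $-\log\cos^2\phi\ge\sin^2\phi$. Bounding the last term of each sum by one, we find that $\sum\sin^2\phi$ is at most $2$ over the hints given while $\gamma<1$, and at most $1+6\log d$ over all hints.

At every hint, the conditional mean of $\sin^2\phi$ is at least $1/(2\delta^3d)$. When $\gamma\ge1$ it is at least $\delta^2/2$. The expected number of hints is therefore at most
$$4\delta^3d+2\delta^{-2}(1+6\log d)\le\delta^2d.$$
By Markov's inequality, the limit on hints is reached with probability at most $\delta$.

**Step 5: Conclusion.** Let $\gamma_{\rm end}$ be the final value of $\gamma$, and let sums run over the batches played before stopping. Step 2 and the second bound in (8) give $\mathbb E\gamma_{\rm end}\le\gamma_0+4\lambda\,\mathbb E\sum_kf_k$. Costs are nonnegative, so the Bayesian cost is at least
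$$(1-2\delta)\,\mathbb E\sum_k(c_k+f_k)\ge\frac{1-2\delta}\lambda\,\mathbb E\Big[\sum_kc_k+\frac{\gamma_{\rm end}-\gamma_0}4\Big].\tag9$$

Since $\gamma\le\Psi$, Step 2 and the first bound in (8) show that $\Psi/\prod_j(1+\lambda c_j)$ is a nonnegative supermartingale, where the product is over completed batches. By Ville's inequality it stays at most $\gamma_0/\delta$ with probability at least $1-\delta$.

Combine this with Step 4. With probability at least $1-2\delta$, either $\gamma_{\rm end}\ge\Gamma$, or all batches are played, $\gamma_{\rm end}=\gamma_B$ and (4) holds. On this event the bracket in (9) is at least $\min\{Z_\star,(\Gamma-\gamma_0)/4\}$, and it is always nonnegative. Finally, $(1-2\delta)^2/\lambda\ge1-14\delta$. ∎

*Proof of Theorem 4.* Put $\xi=\delta^9/2$ and $L=L_B(\xi dT)$. We show that $R\ge(1-26\delta)\min\{T,\sqrt T+L\}$.

**Case 1: $T\le d^4$.** Apply Theorem 11 with $\gamma_0=\delta^{-5}/d\le1$ and $\Gamma=5d^4$. Then $(\Gamma-\gamma_0)/4\ge T$, so it remains to bound $Z$ under (4).

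Let $H=1+\gamma_B$ and $S=\sum_kc_k$, so that $T/H\le S\le T$. If $\gamma_B\le\delta$, then $Z\ge S\ge(1-\delta)T$ and we are done. Assume $\gamma_B>\delta$. Then (4) gives $\delta^7d\le e^{\lambda T}$, and hence $T\ge4/\delta^4$ for large $d$.

Let $j\ge1$ be the first index with $\gamma_j>\delta\gamma_B$, and put $S_1=\sum_{k<j}c_k$. The product $\prod_{k<j}(1+\lambda c_k)$ has at most $B-1$ factors, and by (4) it is at least $\max(1,\delta^7d\gamma_B)$. Since $\gamma_B/H\ge\delta/2$, multiplying it by $1+\delta T/H$ gives at least $1+\xi dT$. By Lemma 13(a),
$$\lambda S_1+\delta T/H\ge L.\tag{10}$$

If $\gamma_B\le1/\delta$, then $\delta T/H\ge\delta^2T/2\ge\sqrt T$. As $S\ge\max(S_1,T/H)$, (10) gives
$$Z\ge(1-2\delta)S_1+2\delta T/H\ge(1-12\delta)L+\sqrt T.$$

If $\gamma_B>1/\delta$, then $(1+\gamma_k)/H\le2\delta$ for $k<j$, and so
$$S-\frac TH=\sum_kc_k\Big(1-\frac{1+\gamma_k}H\Big)\ge(1-2\delta)S_1.$$
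Also $\gamma_B-\gamma_0\ge H-2\ge(1-2\delta)H$. By (10) and $T/H+H/4\ge\sqrt T$,
$$Z\ge(1-2\delta)S_1+\frac{\delta T}H+(1-2\delta)\Big(\frac TH+\frac H4\Big)\ge(1-12\delta)(L+\sqrt T).$$

**Case 2: $T>d^4$ and $B\ge3$.** Here $L\le3(dT)^{1/3}\le\delta\sqrt T$. Apply Theorem 11 with $\gamma_0=\delta\sqrt T$ and $\Gamma=5\sqrt T$. Then $(\Gamma-\gamma_0)/4\ge\sqrt T$, and with $H=1+\gamma_B$,
$$Z\ge\frac TH+\frac{H-1-\gamma_0}4\ge(1-\delta)\sqrt T\ge(1-2\delta)(\sqrt T+L).$$

**Case 3: $T>d^4$ and $B\le2$.** Draw $\vartheta$ uniformly from the sphere and fix a deterministic policy. The first batch has a fixed duration $z$ and expected cost at least $(1-1/d)z$. This settles $B=1$.

For $B=2$, the computation in Step 3 gives $\mathbb E\|\nabla\ell(\vartheta)\|^2\le4dz$ after the first batch. Let $v$ be any unit vector determined by that batch, and write $\sin\phi=\langle v,\vartheta\rangle$. Applying Lemma 12 to the posterior, with $D=d$, gives $\mathbb E\tan^2\phi\le1+8z/d$. Jensen's inequality then gives $\mathbb E[1-\langle v,\vartheta\rangle^2]\ge1/(2+8z/d)$.

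The direction of every action in the game is such a $v$. Hence
$$R\ge\inf_{z\ge0}\max\Big\{\frac z2,\ \frac T{2+8z/d}\Big\}\ge\frac{\sqrt{dT}}{10}\ge\sqrt T+2\sqrt{\xi dT}\ge\sqrt T+L.\qquad∎$$

## 8 Proof of Theorem 1 and Theorem 2

Let $F_B(T)=\min\{T,\sqrt T+L_B(dT)\}$. The right side of Theorem 1 is $(d^2/r^2)F_B(T)$.

*Proof of Theorem 1.* We always have $R\le T$. If $T\le1$, then $F_B(T)=T$ and Theorem 4 gives $R\ge(1-\varepsilon)T$.

Now let $T\ge1$, so that $L_B(dT)\ge\log d$. The error term in Theorem 3 satisfies
$$b+T^{4/9}=1+\frac{L_B(dT)}B+T^{4/9}\le\Big(\frac1B+\frac2{(\log d)^{1/9}}\Big)\big(\sqrt T+L_B(dT)\big).$$
This proves both upper bounds.

For the lower bounds, Lemma 13(b) gives
$$L_B(\xi dT)\ge\xi^\chi L_B(dT),\qquad\chi=\min\Big\{1,\ \frac1B+\frac1{\log(1+\xi d)}\Big\}.$$
Theorem 4 therefore gives $R\ge(1-\varepsilon)\xi^\chi F_B(T)$. Taking $\varepsilon=1/2$ proves the bound up to constants. For any fixed $\varepsilon$ we have $\chi\to0$ as $\min(d,B)\to\infty$, which proves the limit. ∎

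*Proof of Theorem 2.* We have $(d^2/r^2)F_B(T)=d\sqrt n\,F_B(T)/\sqrt T$, and $T$ ranges over $(0,n/d^2]$ as $r$ varies. Put $\Lambda=L_{B-1}(d)$. For large $d$ we have $\Lambda\ge5$, and so
$$(1+\Lambda/B)^B\le(1+d)(1+\Lambda/2)\le d\Lambda.$$
Thus $L_B(d\Lambda)\ge\Lambda$. By concavity of $L_B$,
$$F_B(T)=T\quad\text{for all }T\le L_{B-1}(d).\tag{11}$$

For $T\ge\Lambda$, take $M\ge1$ and $y=M\sqrt{T/\Lambda}$. Since $(1+dy)(1+T/y)\ge1+dT$, the two parts of Lemma 13 give
$$L_B(dT)\le L_{B-1}(dy)+T/y\le(M^\chi+1/M)\sqrt{T\Lambda},$$
where now $\chi=\min\{1,\ 1/(B-1)+1/\log(1+d)\}$. Consequently
$$\min\Big\{\frac{\sqrt n}d,\sqrt\Lambda\Big\}\le\sup_{T\le n/d^2}\frac{F_B(T)}{\sqrt T}\le\min\Big\{\frac{\sqrt n}d,\ 1+\Big(M^\chi+\frac1M\Big)\sqrt\Lambda\Big\}.$$
The claims about cumulative regret now follow from Theorem 1. Take $M=1$ for the order, and an arbitrarily large fixed $M$ for the limit.

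For simple regret, note that all actions of a $(B+1)$-batch policy are determined after $B$ batches. Recommending one of them uniformly at random shows that $\mathfrak r^\star_{n,B}\le\mathfrak R^\star_{n,B+1}/n$.

Conversely, exploring for $n$ rounds and then committing gives, for every integer $M\ge1$,
$$\mathfrak R_{Mn,B+1}(r)\le nr^2+Mn\,\mathfrak r_{n,B}(r).$$
Choose $r^2=\min\{1,d\sqrt{L_B(d)/(Mn)}\}$. By (11) and Theorem 1, the left side is at least $c_0Mnr^2$ for a universal $c_0>0$. Taking $M=\lceil2/c_0\rceil$ gives $\mathfrak r_{n,B}(r)\ge c_0r^2/2$. ∎

## 9 Discussion

**A fixed number of batches.** For bounded $B$ we determine the order of the regret, but in general not its leading constant. The lower bound starts from a free overlap that is a large multiple of $1/d$. This loss disappears only when it is spread over many batches. Removing it would require a sharp analysis of the first, non-adaptive batch.

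**Unknown radius.** The batch bounds assume that $r$ is known, as does the definition of minimax regret of Lattimore and Hao. The policy of Theorem 5 spends $O(\log n)$ batches estimating $r$. We do not know the optimal trade-off when $r$ is unknown and batches are scarce.

**Computation.** The algorithms need one eigenvector computation and otherwise only elementary linear algebra. No non-convex least-squares problem has to be solved.

## References

- M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
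- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
- P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.
- T. Lattimore and B. Hao. Bandit phase retrieval. arXiv:2106.01660, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- N. Rajaraman and Y. Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876, 2026a.
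- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026b.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2024.
- Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. arXiv:2502.17175, 2025.

## A Technical lemmas

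**Lemma 12.** *Let $D\ge4$, and let $\omega$ have density proportional to $e^f$ on the unit sphere of $\mathbb R^D$, with $f$ smooth. For a fixed unit vector $v$, write $\omega=v\sin\phi+\omega'\cos\phi$, where $|\phi|<\pi/2$ and $\omega'$ is a unit vector orthogonal to $v$. Then*
$$\mathbb E\tan^2\phi\le\frac2{D-3}+\frac{\mathbb E(\partial_\phi f)^2}{(D-3)^2}.$$

*Proof.* This is a Hardy-type inequality. Given $\omega'$, the density of $\phi$ is proportional to $e^f\cos^{D-2}\phi$, so all the expectations are finite. The function $e^f\tan\phi\cos^{D-2}\phi$ vanishes at $\pm\pi/2$, so its derivative integrates to zero. This gives
$$(D-3)\,\mathbb E\tan^2\phi=1+\mathbb E[\tan\phi\,\partial_\phi f]\le1+\frac{D-3}2\,\mathbb E\tan^2\phi+\frac{\mathbb E(\partial_\phi f)^2}{2(D-3)}.$$
Rearranging proves the lemma. ∎

**Lemma 13.** *The function $L_B(y)$ is increasing and concave in $y\ge0$, nonincreasing in $B$, and at least $\log(1+y)$. Moreover:*

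*(a) If $y_1,\dots,y_B\ge0$ and $\prod_i(1+y_i)\ge1+y$, then $\sum_iy_i\ge L_B(y)$.*

*(b) If $y>0$ and $M\ge1$, then $L_B(My)\le M^\chi L_B(y)$, where $\chi=\min\{1,\ 1/B+1/\log(1+y)\}$.*

*Proof.* The opening claims are elementary, and (a) is the inequality of arithmetic and geometric means. For (b), concavity gives $yL_B'(y)\le L_B(y)$, and differentiation gives $yL_B'(y)\le(1+y)^{1/B}=1+L_B(y)/B$. So the derivative of $\log L_B$ with respect to the logarithm of its argument is at most $\chi$ on $[y,\infty)$. Integrate from $y$ to $My$. ∎

**Lemma 14.** *(a) [Vershynin, 2018, Corollary 4.4.8] Let $\Xi$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centred Gaussians with variance at most $\sigma^2$. For every $y>0$, with probability at least $1-4e^{-y^2}$,*
$$\|\Xi\|\le\mathrm{const}\,\sigma(\sqrt k+y).$$

*(b) [Dasgupta and Gupta, 2003, Lemma 2.2] If $U$ is a uniformly random subspace of $\mathbb R^d$ of dimension $k<d$ and $\vartheta$ is a unit vector, then*
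$$\mathbb P\Big(\|P_U\vartheta\|^2\le\frac k{2d}\Big)\le\exp\Big(\frac k2\Big(\frac12-\log2\Big)\Big)\le e^{-k/11}.$$
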